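# Error Amplification in Multi-label Classification with Few Selected Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label selection makes multi-label classification cheaper by learning a few labels and decoding the others, usually by a linear map followed by rounding. Bi & Kwok (2013) stated that, with $k$ selected labels, the final error is bounded by constant multiples of the training error and of the best rank-$k$ approximation error of the label matrix. In this paper, we study how large these two factors must be, for squared errors and in the worst case over label matrices and real-valued predictions. With $k$ labels, both are $\Omega(k)$ for every decoder. With $(1+\delta)k$ labels, where $k$ is large and $k^{-1/50}\le\delta\le1$, the best factors for linear decoding with rounding are $\Theta(\delta^{-2})$ and $\Theta(\delta^{-1})$. The main step is to construct a binary matrix of rank at most $k$ on which every such decoder, for every choice of labels, either errs on correct predictions or turns a mean squared training error of $O(\delta^2)$ into constant Hamming loss. We also give a nonlinear, computationally inefficient decoder whose first factor is $O(\delta^{-1}\log k)$.

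## 1. Introduction

In text categorization and image annotation, a sample may carry several labels out of many thousands. Training one classifier per label is then expensive. A common remedy is to learn a short code for the label vector and to decode it at prediction time.

Label transformation methods use linear combinations of labels as the code (Hsu et al., 2009; Tai & Lin, 2012). Label selection methods use a subset of the labels themselves (Balasubramanian & Lebanon, 2012; Bi & Kwok, 2013), which keeps the learning tasks natural. However, the decoder must then extrapolate to the other labels, and may amplify the errors of the learner.

To measure this, let $Y\in\{0,1\}^{n\times d}$ be the label matrix of $n$ samples. Fix integers $k\ge1$ and $0\le p\le k$ with $d\ge k+p$, and put $\delta=p/k$. A *scheme* consists of a set $C$ of at most $k+p$ labels and a decoder $g:\mathbb R^C\to\{0,1\}^d$. Both may depend arbitrarily on $Y$. The learner produces predictions $H\in\mathbb R^{n\times|C|}$, and $g$ is applied to each row. The Hamming loss, training error and rank-$k$ error are

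$$
\ell=\frac{\|g(H)-Y\|_F^2}{nd},\qquad
\varepsilon=\frac{\|H-Y_C\|_F^2}{nk},\qquad
\tau=\frac{\|Y-Y_k\|_F^2}{nd}.
$$

We say that the scheme has *factors* $(\alpha,\beta)$ if

$$
\ell\le\alpha\,\varepsilon+\beta\,\tau\qquad\text{for every }H. \tag{1}
$$

We call $g$ a *threshold decoder* if each output has the form $g(h)_j=\mathbf 1[w_j^Th\ge\theta_j]$. This covers least squares, ridge regression and all other affine maps followed by rounding. It also covers a separate linear classifier for each label.

The error analysis of Bi & Kwok (2013) asserts (1) for a threshold decoder with $p=0$ and constant factors. Simple examples show that this is impossible (Section 3.4). In this paper, we ask how much of the guarantee can be recovered by selecting more labels and designing the decoder optimally.

For large $k$ and $k^{-1/50}\le\delta\le1$, we prove that threshold decoders need $\alpha=\Omega(\delta^{-2})$ in the worst case. We also give a scheme that attains this order together with the optimal $\beta=O(\delta^{-1})$. Nonlinear decoders can reach $\alpha=O(\delta^{-1}\log k)$, so the cost of linear decoding can be nearly quadratic.

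Section 2 reviews earlier work. Section 3 presents the construction and the lower bounds. Section 4 gives the upper bounds, and Section 5 concludes.

**Notation:** $A_C$ is the submatrix formed by the columns of $A$ in $C$, $A_k$ is a best rank-$k$ approximation, and $A^\dagger$ is the pseudo-inverse. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\|v\|_0$ counts the nonzero entries of $v$. Rounding is to the nearer of 0 and 1, with ties sent to 1. All constants hidden in asymptotic notation are absolute.

## 2. Related Work

### 2.1. Label Transformation

The principal label space transformation (PLST) of Tai & Lin (2012) encodes $Y$ by its top $k$ right singular vectors. Its decoding map is an isometry. As a result, it satisfies the analogue of (1) with $\alpha=8k/d$ and $\beta=8$.

### 2.2. Label Selection

Balasubramanian & Lebanon (2012) choose labels by group-sparse regression. Bi & Kwok (2013) sample $k$ labels by leverage scores and decode by rounding $HY_C^\dagger Y$. Their Corollary 2, after squaring, is (1) with $\alpha=8k/d$ and $\beta=O(1)$. Its proof uses $\|Y_C^\dagger Y\|_2=1$, which does not hold in general. For $k=1$ and $d$ nearly equal columns, this norm is close to $\sqrt d$.

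### 2.3. Column Subset Selection

The best $k$ columns of a real matrix have squared Frobenius residual at most $k+1$ times the rank-$k$ optimum, and this is tight (Deshpande et al., 2006). We will use the following extension by Guruswami & Sinop (2012). For every $A$ with at least $r\ge k$ columns, one can find in polynomial time a set $B$ of $r$ columns with

$$
\|A-A_BA_B^\dagger A\|_F^2\le\frac{r+1}{r+1-k}\,\|A-A_k\|_F^2. \tag{2}
$$

The work closest to our lower bound concerns the norm of the interpolation matrix. Let $V$ be a $k\times d$ matrix with orthonormal rows. Avron & Boutsidis (2013) bounded $\|V_C^\dagger\|_2$ by the barrier method of Batson et al. (2012), and noted a gap between the upper and lower bounds when $p=o(k)$. Kozyrev & Osinsky (2025) obtain $\|V_C^\dagger\|_2^2\le d/(\sqrt{k+p}-\sqrt{k-1})^2$, and report $(d-k+1)/(p+1)$ as the best known lower bound. For $d=4k$ and $p\ge1$, these have orders $\delta^{-2}$ and $\delta^{-1}$.

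Even a sharp bound on this norm would not answer our question. A threshold decoder need not satisfy $Y_CW=Y$, since its scores only have to fall on the correct sides of the thresholds. For example, it can compute the OR of two labels, which generally lies outside their span. A lower bound must show that this freedom cannot be used to avoid the ill-conditioned directions.

## 3. Proposed Construction

The label matrix will have two properties. First, every label subset has many directions in which the selected labels move little while many other labels move a lot (Section 3.2). Second, the samples contain full Boolean cubes, which forces every correct threshold decoder to respond to these directions (Section 3.3).

### 3.1. The Label Matrix

The construction is shown in Algorithm 1. For $v\in\mathbb R^{Nb}$, we write $v^{(i)}\in\mathbb R^b$ for its $i$th block. The vectors $x_j$ follow the block distribution that Kane & Nelson (2014) used for sparse embeddings.

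> **Algorithm 1** Label matrix with $N$ blocks of size $b$.
>
> 1. For each label $j\le d$ and block $i\le N$, draw $x_j^{(i)}$ independently and uniformly from $\{\pm e_1,\dots,\pm e_b\}$.
> 2. Create one sample for each pair $(i,s)$ with $i\le N$ and $s\in\{\pm1\}^b$.
> 3. Set $Y_{(i,s),j}=\frac12\big(1+s^Tx_j^{(i)}\big)$.

The matrix is binary, has $n=N2^b$ rows, and has rank at most $Nb+1$. It yields our main result.

**Proposition 1.** *There are absolute constants $k_0$ and $K$ with the following property. For $k\ge k_0$ and $k^{-1/50}\le\delta\le1$, there is a label matrix $Y$ with $d=4k$ and rank at most $k$ such that, for every $C$ with $|C|\le k+p$ and every threshold decoder with $g(Y_C)=Y$, some real matrix $H$ has*

$$
\varepsilon\le K\delta^2\qquad\text{and}\qquad\ell\ge1/20.
$$

Here $\tau=0$, so taking $H=Y_C$ in (1) forces $g(Y_C)=Y$. This gives the lower bound on $\alpha$.

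**Corollary 1.** *On the matrix of Proposition 1, every scheme with a threshold decoder and factors $(\alpha,\beta)$ has $\alpha\ge1/(20K\delta^2)$, whatever the value of $\beta$.*

#### 3.1.1. Comparison with Other Bounds

Table 1 collects the results of Sections 3 and 4.

*Table 1. Worst-case factors in (1). The last two rows assume that $k$ is large and $k^{-1/50}\le\delta<1$.*

| scheme | tasks learned | $\alpha$ | $\beta$ |
|---|---|---|---|
| PLST (upper bound) | $k$ | $8k/d$ | $8$ |
| selection, as stated by Bi & Kwok (2013) | $k$ | $8k/d$ | $O(1)$ |
| selection, any decoder | $k$ | at least $k/2$ | at least $k+1$ |
| selection, best threshold decoder | $(1+\delta)k$ | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-1})$ |
| selection, best decoder | $(1+\delta)k$ | $\Omega(\delta^{-1})$, $O(\delta^{-1}\log k)$ | $\Theta(\delta^{-1})$ |

Proposition 1 contains a norm bound as a special case. If $Y_CW=Y$, then rounding $HW$ gives $nd\,\ell\le4\|W\|_2^2\,nk\,\varepsilon$. Hence $\|W\|_2^2=\Omega(\delta^{-2})$, which is the order of the upper bound in Section 2.3.

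### 3.2. Spectral Analysis

If $\delta>10^{-4}$, Proposition 1 is immediate. Let $Y$ consist of an all-zero row and an all-one row, and let every entry of $H$ be $\frac12$. Then $\ell=\frac12$ and $\varepsilon\le\frac12$.

We therefore assume that $k^{-1/50}\le\delta\le10^{-4}$ and that $k$ is large. Run Algorithm 1 with $d=4k$ and

$$
\omega=100\delta,\qquad\eta=\frac{\omega^2}{20},\qquad b=\lceil2^{12}\eta^{-4}\rceil,\qquad N=\Big\lfloor\frac{k-1}{b}\Big\rfloor .
$$

Put $m=Nb$ and $c=k+p$. Then $Y$ has rank at most $m+1\le k$. Since $b=O(\delta^{-8})=o(\delta k)$, we have $1\le c/m\le1+2\delta$ and $N=\Omega(\delta^8k)$. It suffices to treat $|C|=c$, as a decoder can ignore extra labels.

Let $X$ be the $m\times d$ matrix with columns $x_j$. For a set $C$ of size $c$ and $\gamma\in\{\omega,2\omega\}$, define

$$
G=\frac1NX_CX_C^T,\qquad R_\gamma=(G+\gamma^2I)^{-1},\qquad
Q=\omega^2(R_\omega-R_{2\omega})=3\omega^4R_\omega R_{2\omega}.
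$$

Note that $\operatorname{tr}G=c$ and $0\preceq Q\preceq I$. The matrix $Q$ acts as a smoothed projection onto the eigenvectors of $G$ with eigenvalue $O(\omega^2)$.

The first Lemma is a quantitative case of the Marchenko–Pastur law for independent blocks (Bryson et al., 2021). We prove it by the standard leave-one-out argument.

**Lemma 1.** *For fixed $C$, we have $\mathbb ER_\gamma=r_\gamma I$ with $0.95\le\gamma r_\gamma\le1.05$. Hence $\mathbb EQ=qI$ with $0.4\omega\le q\le0.6\omega$.*

*Proof.* The distribution of $x_j$ is invariant under sign changes of coordinates, permutations within a block, and permutations of blocks. So $R=R_\gamma$ has mean $rI$ for some $r>0$.

For $j\in C$, let $R_{-j}$ be $R$ with $x_j$ omitted, and let $a_j=x_j^TR_{-j}x_j/N$. The Sherman–Morrison formula gives

$$
m-\gamma^2\operatorname{tr}R=\operatorname{tr}(GR)=\sum_{j\in C}\frac{a_j}{1+a_j},\qquad
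0\le\operatorname{tr}R_{-j}-\operatorname{tr}R\le\gamma^{-2}. \tag{3}
$$

As $\mathbb Ex_jx_j^T=I/b$, the mean of $a_j$ given the other columns is $\operatorname{tr}R_{-j}/m$. For a fixed symmetric $A$, the contributions to $x_j^TAx_j$ from single blocks and from unordered pairs of blocks are uncorrelated. Thus

$$
\operatorname{Var}(x_j^TAx_j)\le N\|A\|_2^2+2\|A\|_F^2/b^2\le3N\|A\|_2^2.
$$

By (3) and the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}R)\le c\gamma^{-4}$. Together, these give

$$
\mathbb E|a_j-r|\le\gamma^{-2}\Big(\sqrt{3/N}+\frac{1+\sqrt c}{m}\Big)=O(\delta^{-6}k^{-1/2})=o(\delta).
$$

The function $a/(1+a)$ is 1-Lipschitz for $a\ge0$. Taking expectations in (3) and using $1\le c/m\le1+2\delta$, we obtain $|1/(1+r)-\gamma^2r|\le3\delta$. With $\rho=\gamma r$, this implies

$$
\Big|\frac1{\gamma+\rho}-\rho\Big|\le0.03.
$$

The expression inside decreases in $\rho$. Since $\gamma\le0.02$, it exceeds $0.03$ at $\rho=0.95$ and is below $-0.03$ at $\rho=1.05$. Finally, $q=\omega^2(r_\omega-r_{2\omega})$. □

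To cover all label subsets at once, we need concentration with an exponent of order $k^2$ for fixed $\delta$, in the spirit of Guionnet & Zeitouni (2000). We use Theorem 6.7 of Boucheron et al. (2013). Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$th variable with the others fixed. If $\sum_i(F-F_i)^2\le\nu$ always holds, then $\Pr(F-\mathbb EF>t)\le e^{-t^2/(2\nu)}$ for all $t>0$.

**Lemma 2.** *For fixed $C$, fixed $D$ with $\|D\|_2\le1$, and $t>0$,*

$$
\Pr\big(|\operatorname{tr}(DR_\gamma)-\mathbb E\operatorname{tr}(DR_\gamma)|>t\big)\le2\exp\big(-\Omega(\gamma^{12}t^2/b)\big).
$$

*Proof.* Let $R=R_\gamma$ and $F=\operatorname{tr}(DR)$. Changing one variable $x_j^{(i)}$ adds to $x_j$ a vector $z$ supported on block $i$, with $\|z\|_2\le2$. It therefore adds to $G$ the matrix

$$
\Gamma=(zx_j^T+x_jz^T+zz^T)/N,\qquad\|\Gamma\|_F\le8/\sqrt N.
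$$

The new resolvent $R'$ satisfies $R'-R=-R\Gamma R+R\Gamma R'\Gamma R$. Let $M$ be the symmetric part of $RDR$, so that $\|M\|_2\le\gamma^{-4}$. The change in $F$ is at most

$$
|\operatorname{tr}(M\Gamma)|+\gamma^{-6}\|\Gamma\|_F^2\le\frac{4\|(Mx_j)^{(i)}\|_2+68\gamma^{-6}}{N}.
$$

Now $\sum_i\|(Mx_j)^{(i)}\|_2^2\le\gamma^{-8}N$ for each $j$. So the squares of these bounds, summed over all $cN$ variables, total $O(\gamma^{-12}c/N)=O(\gamma^{-12}b)$. Apply the cited inequality to $F$ and to $-F$. □

Let $\Delta=Q-qI$, so that $\|\Delta\|_2\le1$. Call a label $j\notin C$ *typical* if

$$
\|\Delta x_j\|_4\le\eta N^{1/4}. \tag{4}
$$

For such a label, $Qx_j$ is close to $qx_j$ in the $\ell_4$ norm. The next Lemma shows that no choice of $C$ can avoid typical labels.

**Lemma 3.** *With probability $1-o(1)$, every set $C$ of size $c$ satisfies $\operatorname{tr}(GQ)\le6\omega^3m$ and has at least $k$ typical labels.*

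*Proof.* There are at most $2^{4k}$ sets $C$. By Lemmas 1 and 2, $\operatorname{tr}R_\omega\le2m/\omega$ fails for a given set with probability $\exp(-\Omega(\delta^{20}k^2))$. So it holds for all sets with probability $1-o(1)$. The first claim follows from $GQ\preceq3\omega^4R_\omega$.

Next, let $\kappa=b^{-1/2}$. Consider the $m\times m$ matrices $D$ with entries in $\{0,\pm1\}$ and at most one nonzero in each row and column. There are at most $(2m+1)^m$ of them, and each has $\|D\|_2\le1$. For a given pair $(C,D)$, Lemmas 1 and 2 show that

$$
\operatorname{tr}(D\Delta)\le\kappa^3m \tag{5}
$$

fails with probability at most $4\exp(-\Omega(\omega^8m^2/b^4))$. Here $\omega^8m^2/b^4=\Omega(\delta^{40}k^2)=\Omega(k^{6/5})$, while the number of pairs is $\exp(O(k\log k))$. Hence (5) holds for all pairs with probability $1-o(1)$.

Suppose that (5) holds for a given $C$ and all $D$. Call an entry of $\Delta$ large if its absolute value exceeds $\kappa$. Take a maximal set of large entries with no two in a common row or column, and let $D$ record their signs. By (5), this set has at most $\kappa^2m$ elements. By maximality, all large entries lie in at most $2\kappa^2m$ rows and columns, each of Euclidean norm at most 1. The fourth powers of the other entries sum to at most $\kappa^2\|\Delta\|_F^2\le\kappa^2m$. Thus

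$$
\sum_{a,a'}\Delta_{aa'}^4\le3m/b. \tag{6}
$$

Finally, fix $C$ and condition on any $X_C$ that satisfies (6). For $j\notin C$, each coordinate of $\Delta x_j$ is a sum of $N$ independent symmetric variables with total variance at most $1/b$. Expanding the fourth moment gives

$$
\mathbb E\|\Delta x_j\|_4^4\le\sum_a\Big(\frac3{b^2}+\frac1b\sum_{a'}\Delta_{aa'}^4\Big)\le\frac{6N}{b}.
$$

So (4) fails with probability at most $6/(b\eta^4)<2^{-9}$, independently over the $d-c\ge2k$ unselected labels. The probability that at least $k$ of them fail is at most $2^{4k}2^{-9k}$. Summed over $C$, this is at most $2^{-k}$. □

### 3.3. Error Analysis

In this section, we fix an $X$ with the properties in Lemma 3. We first show that a correct threshold function has its weight in each block dominated by a single coordinate.

**Lemma 4.** *Suppose that $\mathbf 1[w^Ty_C\ge\theta]=y_j$ for every row $y$ of $Y$. Let $v=X_Cw$ and $\mu_i=\langle v^{(i)},x_j^{(i)}\rangle$. Then $\mu_i>0$ and $\|v^{(i)}\|_1\le2\mu_i$. Moreover, $|w^Ty_C-\theta|\le\mu_i$ for every sample $(i,s)$.*

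*Proof.* Let $t=w^T\mathbf 1-2\theta$. On the sample $(i,s)$,

$$
2(w^Ty_C-\theta)=t+s^Tv^{(i)}.
$$

Let $\nu_i$ be the $\ell_1$ norm of $v^{(i)}$ outside the support of $x_j^{(i)}$. The corresponding $b-1$ signs of $s$ can be chosen freely without changing $y_j$. Correctness therefore requires

$$
t+\mu_i-\nu_i\ge0>t-\mu_i+\nu_i.
$$

Hence $\mu_i>\nu_i$ and $|t|+\nu_i\le\mu_i$. All three claims follow. □

*Proof of Proposition 1.* Fix $C$ and a threshold decoder with $g(Y_C)=Y$. Draw

$$
\xi\sim\mathcal N\Big(0,\ \frac{Q}{\omega N}+\frac{\omega^2I}{N}\Big),\qquad u=100\,X_C^T\xi,
$$

and form $H$ by adding $u$ to every row of $Y_C$. Then $\varepsilon=\|u\|_2^2/k$, and Lemma 3 gives

$$
\mathbb E\,\varepsilon=\frac{10^4}{k}\Big(\frac{\operatorname{tr}(GQ)}\omega+\omega^2c\Big)\le8\cdot10^4\omega^2. \tag{7}
$$

Consider a typical label $j$, with $w$, $v$ and $\mu_i$ as in Lemma 4. Let $\bar\mu$ be the mean of the $\mu_i$, and $\tilde\mu$ their root mean square. The score of label $j$ changes by $w^Tu=100\,v^T\xi$, where $v^T\xi$ has variance

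$$
\sigma^2=\frac{v^TQv}{\omega N}+\frac{\omega^2\|v\|_2^2}{N}.
$$

We claim that $\sigma\ge0.3\bar\mu$. There are two cases.

1. $\omega\tilde\mu\ge\bar\mu$: Since $\|v\|_2^2\ge N\tilde\mu^2$, the second term alone gives $\sigma\ge\bar\mu$.

2. $\omega\tilde\mu<\bar\mu$: By Lemma 4 and the power mean inequality,
$$
\|v\|_{4/3}\le\Big(\sum_i(2\mu_i)^{4/3}\Big)^{3/4}\le2N^{3/4}\tilde\mu.
$$
Also $\|x_j\|_{4/3}=N^{3/4}$. Using $Q=qI+\Delta$, Hölder's inequality and (4), we get
$$
v^TQx_j\ge qN\bar\mu-2\eta N\tilde\mu\ge0.3\,\omega N\bar\mu,\qquad
x_j^TQx_j\le(q+\eta)N\le\omega N.
$$
As $Q\succeq0$, the Cauchy–Schwarz inequality gives $v^TQv\ge0.09\,\omega N\bar\mu^2$, and the claim follows.

At least 90% of the blocks have $\mu_i\le10\bar\mu$. For a sample in such a block, the original score is within $10\bar\mu$ of the threshold. Its change is a centered Gaussian with standard deviation at least $30\bar\mu$. So label $j$ is decoded wrongly with probability at least $\Pr(\mathcal N(0,1)>\frac13)>0.36$.

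At least a quarter of all labels are typical. Thus $\mathbb E\,\ell\ge0.25\cdot0.9\cdot0.36>0.08$. Since $\ell\le1$, we have $\Pr(\ell\ge0.05)\ge0.03$. On the other hand, (7) gives $\Pr(\varepsilon>4\cdot10^6\omega^2)\le0.02$. Some $\xi$ therefore has both $\ell\ge1/20$ and $\varepsilon=O(\delta^2)$. □

### 3.4. Extension to Arbitrary Decoders

Weaker lower bounds hold for all decoders, including kernel decoders. They come from two elementary examples. For $p=0$, the first is a binary counterpart of the lower bound of Deshpande et al. (2006).

**Proposition 2.** *Consider schemes with arbitrary decoders.*

*(a) For $0\le p\le k$, some label matrix forces $\beta\ge k/(4(p+1))$. For $p=0$, it forces $\beta\ge k+1$.*

*(b) For $0\le p<k$, some label matrix of rank $k$ forces $\alpha\ge k/(p+2)$.*

*Proof.* (a) Let $r=2p+1$ and $t=\lfloor k/r\rfloor$. Take $r$ groups, each with one parent label and $t$ child labels. Add $k-rt$ further labels, so that $d=k+r$. The samples have the following label sets: the empty set, each parent alone, each parent with one of its children, and each further label alone.

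Consider the $k$-dimensional subspace in which every parent equals the sum of its children. It contains all rows except the $r$ lone parents, each of which is at squared distance $1/(t+1)$ from it. Thus $\|Y-Y_k\|_F^2\le r/(t+1)$.

For every label, there are two rows that differ only in that label. So at $H=Y_C$, the decoder makes an error in each unselected column, and there are at least $p+1$ such columns. Hence $\beta\ge(p+1)(t+1)/r$, which gives both bounds.

(b) Start with the rows $0,e_1,\dots,e_k\in\mathbb R^k$, and replace each of the first $p+1$ columns by $k$ copies. Then $d\le(p+2)k$ and $\tau=0$. Exact decoding requires a copy of every original column in $C$. Therefore some replicated column $i$ has only one copy in $C$.

Form $H$ from $Y_C$ by changing that entry of the row $e_i$ to zero. The decoder returns the zero row and makes $k$ errors. Thus $\alpha\ge k^2/d\ge k/(p+2)$. □

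In particular, Corollary 2 of Bi & Kwok (2013) cannot hold in general, however the $k$ labels are chosen.

## 4. Upper Bounds

In this section, we assume $1\le p\le k$ and write $T=\|Y-Y_k\|_F^2$. Both schemes begin by applying (2) with $r=k+\lfloor p/2\rfloor$, for which its factor is at most $3/\delta$. They use the remaining $\lceil p/2\rceil$ labels to stabilize the decoder.

### 4.1. Threshold Decoders

Dual-set sparsification (Boutsidis et al., 2014) controls conditioning, but its Frobenius factor is of order $\delta^{-2}$. The following Proposition attains the orders in Corollary 1 and Proposition 2(a) with a single scheme.

**Proposition 3.** *For every label matrix, there is a scheme with a threshold decoder such that, for every $H$,*

$$
\ell\le\frac{288}{\delta^2}\,\varepsilon+\frac{48}{\delta}\,\tau.
$$

We need a bound on the spectral residual. Up to a constant, it can be derived from the row selection theorem of Cohen et al. (2016). We give a short proof by the barrier method of Batson et al. (2012).

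**Lemma 5.** *For every matrix $A$ and integer $s\ge1$, some set $S$ of at most $s$ columns satisfies $\|A-A_SA_S^\dagger A\|_2^2\le2\|A\|_F^2/s$.*

*Proof.* Let $F=\|A\|_F^2$, and let $M$ be the Gram matrix of the current residual. We stop if $M=0$. We maintain a number $z\ge0$ such that $z\|M\|_2<1$ and $L=M(I-zM)^{-1}$ has trace at most $F$. Initially, $M=A^TA$ and $z=0$.

Increase $z$ by $1/(2F)$. Each eigenvalue $a_i\le F$ of $L$ becomes $a_i'=a_i/(1-a_i/(2F))\in[a_i,2a_i]$, and $z\|M\|_2<1$ still holds. Writing $L'$ for the new matrix, the trace has grown by

$$
\frac1{2F}\sum_ia_ia_i'\le\frac{\operatorname{tr}(L'^2)}{\operatorname{tr}L'}.
$$

Selecting a column $j$ with $M_{jj}>0$ replaces $M$ by $M-Me_je_j^TM/M_{jj}$. By the Sherman–Morrison formula, this lowers the trace of $L'$ by $(L'^2)_{jj}/L'_{jj}$. For some $j$, this ratio is at least $\operatorname{tr}(L'^2)/\operatorname{tr}L'$, so the invariant is restored. After $s$ steps, $z=s/(2F)$. □

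*Proof of Proposition 3.* We append a multiple of the identity to $Y$, a device that Kozyrev & Osinsky (2026) use, following Osinsky, to control interpolation matrices. Let

$$
Z=\begin{pmatrix}Y\\ \sqrt\lambda\,I\end{pmatrix},
$$

where $\lambda=T/d$ if $T>0$, and $\lambda=\delta/(300d)$ otherwise. Then $\|Z-Z_k\|_F^2\le T+\lambda d\le2\lambda d$.

Apply (2) to $Z$, and then Lemma 5 to the residual with $s=\lceil p/2\rceil$. Let $C$ be the union of the two column sets, and let $W=Z_C^\dagger Z$. We obtain

$$
\|Z-Z_CW\|_F^2\le\frac{3(T+\lambda d)}\delta,\qquad
\|Z-Z_CW\|_2^2\le\frac{24\lambda d}{\delta^2k}.
$$

The upper block of $Z-Z_CW$ is $Y-Y_CW$, and the lower block is $\sqrt\lambda\,(I-I_CW)$. Hence

$$
\|W\|_2=\|I_CW\|_2\le1+\frac{\sqrt{24d/k}}{\delta}\le\frac{6\sqrt{d/k}}{\delta}.
$$

Decode by rounding $HW$. If $T>0$, the number of wrong entries is at most

$$
4\|HW-Y\|_F^2\le8\|W\|_2^2\|H-Y_C\|_F^2+48T/\delta.
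$$

If $T=0$, every entry of $Y-Y_CW$ is at most $0.1$ in absolute value. A wrong entry then requires the corresponding entry of $(H-Y_C)W$ to be at least $0.4$ in absolute value. So the number of wrong entries is at most $8\|W\|_2^2\|H-Y_C\|_F^2$. In both cases, divide by $nd$. □

### 4.2. Nonlinear Decoders

A nonlinear decoder can treat the extra labels as check bits. The analysis is a counting argument in the style of Occam's razor (Blumer et al., 1987).

**Proposition 4.** *For every label matrix, there is a scheme such that, for every $H$,*

$$
\ell\le\frac{900}{\delta}\,(\Lambda\varepsilon+\tau)
$$

*with $\Lambda=\ln(16ek)$. If $0<\varepsilon\le1$, the bound also holds with $\Lambda=\ln(4e/\varepsilon)$.*

*Proof.* Vectors in this proof are rows. Apply (2) to $Y$ to obtain $B$, and let $W=Y_B^\dagger Y$. For a row $y$ of $Y$, write $\zeta=y-y_BW$. Summing over the rows gives $\sum\|\zeta\|_2^2\le3T/\delta$.

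For a set $S$ of labels, define $|z|_S=\sum_{j\in S}\min(z_j^2,1)$, and write $|z|$ when $S$ contains all labels. The square root of $|\cdot|_S$ obeys the triangle inequality. Let $\phi(t)=t\ln(16ek/t)$, with $\phi(0)=0$. On $[0,16k]$, this function is increasing, concave and subadditive. Moreover, $\phi(t)\ge3t$ for $t\le2k$.

Choose a uniformly random set $S$ of $s=\lceil p/2\rceil$ labels. The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $e^{-a}\le1-a/2$ on $[0,1]$, this gives $\mathbb E\,e^{-|z|_S}\le e^{-s|z|/(2d)}$.

At most $(4ek/t)^t=4^{-t}e^{\phi(t)}$ vectors in $\{0,\pm1\}^B$ have exactly $t\ge1$ nonzeros. By Markov's inequality and a union bound, with probability at least $2/3$,

$$
\frac{s}{2d}\,|vW|\le|vW|_S+\phi(\|v\|_0)\qquad\text{for all }v\in\{0,\pm1\}^B. \tag{8}
$$

With probability at least $1/2$, we also have $\sum|\zeta|_S\le(2s/d)\sum|\zeta|$. Fix an $S$ with both properties, and let $C=B\cup S$.

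Given $h$, the decoder first rounds it to $\bar h$. It then finds $\hat u\in\{0,1\}^B$ minimizing

$$
J(u)=\phi(\|u-\bar h_B\|_0)+|uW-\bar h|_S,
$$

and outputs $\hat uW$ rounded.

Let $y$ be the true row, and put $t=\|\bar h-y_C\|_0$ and $v=\hat u-y_B$. Then $J(\hat u)\le J(y_B)\le\phi(t)+2t+2|\zeta|_S$. On $S$, we have $vW=(\hat uW-\bar h)+(\bar h-y)+\zeta$. Therefore

$$
|vW|_S+\phi(\|v\|_0)\le3J(\hat u)+\phi(t)+3t+3|\zeta|_S\le7\phi(t)+9|\zeta|_S.
$$

By (8), the number of wrong labels in this row is at most

$$
4|vW-\zeta|\le8|vW|+8|\zeta|\le\frac{112d}{s}\,\phi(t)+\frac{144d}{s}\,|\zeta|_S+8|\zeta|.
$$

Summing over the rows gives

$$
\ell\le\frac{224}{\delta k}\cdot\frac1n\sum\phi(t)+\frac{888}{\delta}\,\tau.
$$

Since $t\le4\|h-y_C\|_2^2$, the mean of $t$ is at most $4k\varepsilon$. The first bound follows from $\phi(t)\le t\ln(16ek)$ for integer $t$, and the second from Jensen's inequality. □

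By Proposition 2, these factors are optimal up to the logarithm for $\delta<1$. For small $\delta$, the contrast with Proposition 1 is large. On the same matrix and with the same number of labels, training error $O(\delta^2)$ can cause constant loss for every exact threshold decoder, but only loss $O(\delta\log(1/\delta))$ for this decoder.

## 5. Conclusion

In this paper, we determined the best worst-case error bound for label selection with linear decoding and rounding, for large $k$ and $k^{-1/50}\le\delta\le1$. The training error is multiplied by $\Theta(\delta^{-2})$, and the rank-$k$ error by $\Theta(\delta^{-1})$. With any decoder, constant factors require $\Omega(k)$ labels beyond the first $k$.

The main lower bound is asymptotic. Its constants are large, and its number of samples is exponential in a power of $1/\delta$. It also uses real-valued predictions, so it does not apply when predictions are clipped or rounded before the linear map. The best factor for such decoders is not determined here, nor is the factor for threshold decoders when $\delta<k^{-1/50}$. Finally, the decoder of Proposition 4 uses exhaustive search. We leave open whether it can be made efficient and whether its logarithm can be removed.
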